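\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\S{\Sigma}
\def\e{\epsilon}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Tp}{T^{\mathrm{per}}}
\newcommand{\Ta}{T^{\mathrm{ap}}}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\newtheorem{dfn}{\bfseries Definition}
\newtheorem{ass}{\it Assumption}
\newtheorem{thm}{\bfseries Theorem}
\newtheorem{lem}{\bfseries Lemma}
\newtheorem{rem}{\bfseries Remark}

\title{\bf Keeping the Passivity Indices of a Symbolic Controller at the Least Possible Bias: An Output Redesign Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Ozay and Gupta bounded the passivity of a feedback loop whose controller is replaced by an approximately bisimilar symbolic model. Their bound lowers the passivity indices of the controller and adds a constant bias to the supply rate. We show that these indices need not be lowered if the output map of the symbolic model is redesigned. The states and transitions can stay unchanged, provided that the controller is incrementally input-to-state stable and the usual bisimulation inequality holds with the input precision multiplied by a constant. The remaining bias is the least that any device with the same indices and the same uniform input and output quantization can have. It is independent of the sampling time and of the state grid, and it is zero when the input index is nonpositive. A second model, with modified transitions, has the same indices and bias under aperiodic updates and without incremental stability. We deduce a closed-loop passivity inequality for which the sensor and the controller need not share a clock. Only the indices of the plant are lowered, under a gain assumption on the plant. With event-triggered sensing of a plant without feedthrough, this loss and this assumption also disappear.
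\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that a controller has been designed in continuous time, and that the design is certified by passivity indices. The controller is then run in software, where time, state, input and output are all discrete. Must part of the certified margin be given up? We show that none of the controller's share has to be, if the software chooses its output values with the supply rate in mind. What cannot be avoided is a constant rate of energy generation, called the \emph{bias} below, and we determine its least value.

The starting point is the main result of Xu, Ozay and Gupta \cite[Theorem 3]{Xu15}. They replace the controller by its standard symbolic model \cite{Pola08} and obtain a closed-loop inequality in which the indices of both the plant and the controller are lowered. Their bias contains a term $2L\e^\theta/\tau$, where $\e$ is the bisimulation precision, $\tau$ is the sampling time, and $L,\theta$ are uniform H\"older constants of the storage function. Both systems must satisfy a gain condition due to Oishi \cite{Oishi10}, and all signals must share one clock; relaxing the last requirement is proposed there as future work. The journal version \cite{Xu20} weakens the gain condition and proves state boundedness, but it retains the common clock and the loss of indices. Agarwal et al.\ \cite{Agarwal17} treat quadratic supply rates without incremental stability, again at the cost of a weaker supply rate.

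Exact preservation is known for some of these effects taken separately. For time discretization without quantization, one can modify the output \cite{Stramigioli05,Costa07} or use discrete gradients, which now cover general quadratic supply rates \cite{Karsai26}. Sector-bounded quantizers can be compensated by an input-output transformation \cite{Zhu12}. Wave digital filters remain passive in finite precision because they round toward lower energy \cite{Fettweis75}, and time-domain passivity control corrects the output on line from a measured energy balance \cite{Hannaford02}. Asynchronous links and event-triggered loops are analyzed, for instance, in \cite{Cantoni19} and \cite{Yu13}. We borrow two ideas from this literature, namely changing the output and rounding the state toward lower energy. We know of no earlier result that keeps the indices of a general nonlinear controller when time, state, input and output are all discretized, or that finds the least bias.

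Our argument has three parts: (i) a lower bound on the bias of every digital device, determined by the supply rate and the quantization alone (Theorem~\ref{thm:lower}); (ii) two symbolic models that attain this bound, one of which has the transitions used in \cite{Xu15} and needs incremental stability, while the other has modified transitions and does not (Theorem~\ref{thm:model}); and (iii) the resulting closed-loop inequality (Theorem~\ref{thm:loop}). The main tool is a fixed-point lemma. It selects an input close to the quantized one and a grid output close to the continuous one, so that the supply received by the software, plus the bias, dominates that of the continuous controller throughout the sampling interval. The output map of \cite{Xu15} does have to be changed, since with that map the conclusion is false (Remark~\ref{rem:necessary}).

\emph{Notation:} We write $\|\cdot\|$ for the $\ell_\infty$ norm, and $\|\cdot\|_2$ for the Euclidean norm and the matrix norm it induces. Distances and diameters refer to $\|\cdot\|$. The grid $\mu\Z^m$ is denoted by $[\R^m]_\mu$, and $\rd{y}$ is obtained by rounding each entry of $y$ to a nearest multiple of $\mu$. Square brackets indicate discrete time.

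\section{Preliminaries}\label{sec:preliminary}

\subsection{Control Systems and Symbolic Models}

A control system $\S$ is given by
\begin{equation*}
\dot x=f(x,u),\qquad y=h(x,u),
\end{equation*}
with $x\in\R^n$, $u,y\in\R^m$ and continuous $f,h$. For piecewise continuous inputs, solutions are assumed to be unique and to exist for all $t\ge0$. The state reached at time $t$ from $x_0$ under the input $v$ is $\mathbf{x}(t,x_0,v)$. For constant $v$ it is continuous in $(t,v)$, by continuous dependence on parameters. The system is \emph{incrementally input-to-state stable} ($\delta$-ISS) \cite{Angeli02} if, for some $\beta_1\in\mathcal{KL}$ and $\beta_2\in\mathcal K_\infty$, all pairs of solutions satisfy
\begin{multline}\label{diss}
\|\mathbf{x}(t,x,u)-\mathbf{x}(t,x',v)\|\\
\le\beta_1(\|x-x'\|,t)+\beta_2\Big(\sup_{0\le t'<t}\|u(t')-v(t')\|\Big).
\end{multline}

Fix $\tau,\mu,\eta>0$. The sampled system $T_\tau(\S)$ moves from $x$ to $\mathbf{x}(\tau,x,u)$ under the constant input $u$. The symbolic model $T_{\tau\mu\eta}(\S)$ has states $\hat x\in[\R^n]_\eta$, input labels $\hat u\in[\R^m]_\mu$, the output $\rd{h(\hat x,\hat u)}$, and all transitions with
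\begin{equation}\label{trans}
\|\hat x[k+1]-\mathbf{x}(\tau,\hat x[k],\hat u[k])\|\le\eta/2 .
\end{equation}
If $\S$ is $\delta$-ISS and
\begin{equation}\label{bisim}
\beta_1(\e,\tau)+\beta_2(\mu)+\eta/2\le\e,
\end{equation}
then the two systems are $(\e,\mu)$-approximately bisimilar \cite[Proposition 1]{Xu15}, \cite{Pola08}. That is, each can match the transitions of the other, using inputs at distance at most $\mu$ and keeping the states at distance at most $\e$. This notion does not involve the output maps, so we shall estimate output errors separately.

\subsection{Dissipativity and the Least Bias}

We use quadratic supply rates
\begin{equation*}
s(u,y)=\begin{bmatrix}u\\y\end{bmatrix}^T\!M\begin{bmatrix}u\\y\end{bmatrix},\qquad
M=M^T=\begin{bmatrix}R&S^T\\S&Q\end{bmatrix},
\end{equation*}
and call $s$ \emph{regular} if $M$ or $Q$ is nonsingular. The system $\S$ is \emph{dissipative} for $s$ if some continuous storage function $V\ge0$ satisfies
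\begin{equation*}
V(x(t''))-V(x(t'))\le\int_{t'}^{t''}s(u(t),y(t))\,\ud t,\quad t'\le t'',
\end{equation*}
along all solutions. It has \emph{passivity indices} $(\nu,\rho)\in\R^2$ if it is dissipative for
\begin{equation*}
s_{\nu,\rho}(u,y)=u^Ty-\nu\|u\|_2^2-\rho\|y\|_2^2 .
\end{equation*}
Every $s_{\nu,\rho}$ is regular: $Q$ is nonsingular if $\rho\ne0$, and $M$ is nonsingular if $\rho=0$. If a system has indices $\nu,\rho>0$, then $4\nu\rho\le1$. Indeed, $s_{\nu,\rho}\le(\frac1{4\rho}-\nu)\|u\|_2^2$, so otherwise a constant nonzero input would make $V$ negative.

Fix $a\ge1/2$ and give each label $\hat u\in[\R^m]_\mu$ the cell
\begin{equation*}
C(\hat u)=\{u:\|u-\hat u\|\le a\mu\}.
\end{equation*}
The uniform quantizer of \cite{Xu15} has $a=1/2$. Larger values allow hysteresis.

\begin{dfn}
A \emph{digital device} is a system, possibly nondeterministic, that reads only a label $\hat u[k]$ at each update time $0=t_0<t_1<\cdots$, $t_k\to\infty$, and holds an output $\hat y[k]\in[\R^m]_\mu$ until $t_{k+1}$. An input $u$ is \emph{consistent} if $u(t)\in C(\hat u[k])$ on $[t_k,t_{k+1})$. The device has \emph{bias} $\alpha\ge0$ for $s$ if some function $\hat V\ge0$ of its state $\hat x$ satisfies
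\begin{multline}\label{bias}
\hat V(\hat x[k+1])-\hat V(\hat x[k])\\
\le\int_{t_k}^{t_{k+1}}\big(s(u(t),\hat y[k])+\alpha\big)\,\ud t
\end{multline}
for all runs, all consistent inputs and all $k$.
\end{dfn}

This is quasi-dissipativity \cite{Polushin04}. The supply is evaluated at the true input $u$, so \eqref{bias} already accounts for the input quantizer.

\begin{dfn}\label{dfn:adm}
A number $\alpha\ge0$ is \emph{admissible} for $s$ if for every label $\hat u$ there is $\hat y\in[\R^m]_\mu$ with $s(u,\hat y)+\alpha\ge0$ for all $u\in C(\hat u)$. The infimum of the admissible numbers is denoted by $\alpha^*\in[0,\infty]$, and by $\alpha^*(\nu,\rho)$ when $s=s_{\nu,\rho}$.
\end{dfn}

No dynamics enter this definition. By homogeneity, $\alpha^*/\mu^2$ depends only on $M$ and $a$.

\begin{thm}\label{thm:lower}
(i) If a digital device has bias $\alpha$ for $s$, then $\alpha\ge\alpha^*$.

(ii) If $\nu\le0$ or $\rho<0$, then $\alpha^*(\nu,\rho)=0$. If $\nu>0$ and $\rho\ge0$, then $\alpha^*(\nu,\rho)\ge m\nu a^2\mu^2$, and if in addition $4\nu\rho\le1$, then
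\begin{equation}\label{upper}
\alpha^*(\nu,\rho)\le m\big(\nu a^2+a/2+\rho/4\big)\mu^2 .
\end{equation}
Whenever $\alpha^*(\nu,\rho)$ is finite, it is admissible.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Problem Setup}\label{sec:setup}

A plant $\S_1$ is connected to a digital implementation of a controller $\S_2$, whose updates satisfy $t_{k+1}-t_k\le\tau$. The hold is refreshed at each update, so $\hat y_2(t)=\hat y_2[k]$ on $[t_k,t_{k+1})$. With external inputs $w_1,w_2$, the loop is
\begin{equation}\label{loop}
u_1=w_1-\hat y_2,\quad u_2=w_2+\bar y_1,\quad \bar y_1(t)=y_1(\sigma(t)).
\end{equation}
Here $\sigma(t)\in[0,t]$ is the time at which the measurement in use was taken, and its age $t-\sigma(t)$ is at most $\tau_1$. We consider three modes of operation. In each, the label is $\rd{u_2(t_k)}$ and $u_2$ is consistent.
\begin{itemize}
\item \emph{Synchronous.} Here $t_k=k\tau$, $a=1/2$ and $\tau_1=\tau$. On $[t_k,t_{k+1})$ the inputs $w_1,w_2$ are constant and $\sigma(t)=t_k$. This is the loop of \cite{Xu15}.
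\item \emph{Asynchronous.} The sensor has its own clock, and its samples may be delayed or lost. At $t_k$ the controller uses the latest sample received, so $\sigma$ is constant on $[t_k,t_{k+1})$. The input $w_2$ is also constant there.
\item \emph{Event-triggered.} The plant has no feedthrough, $w_1,w_2$ are continuous, $a>1/2$, $\sigma(t)=t$ and $\tau_1=0$. An update occurs when $u_2$ reaches the boundary of the current cell, as in level-crossing sampling \cite{Kofman06}, or when the time $\tau$ has elapsed.
\end{itemize}
Our closed-loop statements hold along any solution of \eqref{loop}; we do not discuss the solvability of algebraic loops. Section~\ref{sec:model} constructs the implementation and Section~\ref{sec:feedback} analyzes the loop.

\section{Passivity Preservation in Symbolic Models}\label{sec:model}

We allow two choices of the bias:
\begin{itemize}
\item[(B1)] $s$ is regular and $\alpha$ is any admissible number;
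\item[(B2)] $s$ is any quadratic supply rate and $\alpha$ equals $\alpha_0:=15m\|M\|_2a^2\mu^2$.
\end{itemize}
The first gives the least bias. The second will require nothing beyond \eqref{bisim} when $a=1/2$. In the next lemma, $\psi(v,t)$ plays the role of the controller output at time $t$ under the constant input $v$.

\begin{lem}\label{lem:select}
Assume (B1) or (B2). There are constants $K\ge1$ and $K'$, depending only on $M$, $a$ and $\alpha/\mu^2$, with $K=2a$ under (B2), that have the following property. For every label $\hat u$, every $\tau>0$ and every continuous $\psi:\R^m\times[0,\tau]\to\R^m$, there exist $v\in\R^m$ and $\hat y\in[\R^m]_\mu$ such that, for all $u\in C(\hat u)$ and $t\in[0,\tau]$,
\begin{gather}
s(v,\psi(v,t))\le s(u,\hat y)+\alpha,\label{dominate}\\
\|v-\hat u\|\le K\mu,\qquad \|\hat y-\psi(v,t)\|\le K'\mu+2\omega,\label{accuracy}
\end{gather}
where $\omega$ is the diameter of $\psi(v,[0,\tau])$.
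\end{lem}
\begin{proof}
See Appendix~\ref{app:select}.
\end{proof}

Let $\S$ be dissipative for $s$ with storage function $V$, and fix a radius $\Delta>0$. For each $\hat x\in[\R^n]_\eta$ choose a minimizer $\xi(\hat x)$ of $V$ on the cube $\|x-\hat x\|\le\Delta$, and set
\begin{equation}\label{Vhat}
\hat V(\hat x)=V(\xi(\hat x))=\min_{\|x-\hat x\|\le\Delta}V(x).
\end{equation}
For each pair $(\hat x,\hat u)$, apply Lemma~\ref{lem:select} to
\begin{equation}\label{psi}
\psi(v,t)=h\big(\mathbf{x}(t,\xi(\hat x),v),v\big),
\end{equation}
and call the resulting vectors $v(\hat x,\hat u)$ and $H(\hat x,\hat u)$. We define two digital devices, both with the output $\hat y[k]=H(\hat x[k],\hat u[k])$.
\begin{itemize}
\item The \emph{periodic model} $\Tp(\S)$ has $\Delta=\e$, $t_k=k\tau$ and the transitions \eqref{trans}. It differs from $T_{\tau\mu\eta}(\S)$ only in its output map.
\item The \emph{aperiodic model} $\Ta(\S)$ has $\Delta=\eta/2$. At time $t_{k+1}$ it moves to a point of $[\R^n]_\eta$ within $\eta/2$ of
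\begin{equation}\label{xplus}
x^+=\mathbf{x}\big(t_{k+1}-t_k,\,\xi(\hat x[k]),\,v(\hat x[k],\hat u[k])\big).
\end{equation}
It need not know $t_{k+1}$ when it issues $\hat y[k]$.
\end{itemize}

\begin{thm}\label{thm:model}
Let $\S$ be dissipative for $s$, let $\tau,\mu,\eta>0$, and assume (B1) or (B2).

(i) If $\S$ is $\delta$-ISS and
\begin{equation}\label{bisimK}
\beta_1(\e,\tau)+\beta_2(K\mu)+\eta/2\le\e,
\end{equation}
then $\Tp(\S)$ is $(\e,\mu)$-approximately bisimilar to $T_\tau(\S)$ and has bias $\alpha$ for $s$.

(ii) With no further assumption on $\S$, the model $\Ta(\S)$ has bias $\alpha$ for $s$, for all update times with $t_{k+1}-t_k\le\tau$.

In both cases the storage function is \eqref{Vhat}. If $s=s_{\nu,\rho}$, one may take $\alpha=\alpha^*(\nu,\rho)$, and no digital device has a smaller bias for this supply rate.
\end{thm}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

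\begin{rem}\label{rem:necessary}
The standard output map does not have this property. The scalar controller $y=u$, with an irrelevant stable state, has indices $(1,0)$. Its model $T_{\tau\mu\eta}$ answers the constant input $u=\hat u+\mu/4$ with $\hat y=\hat u$. Then $s_{1,0}(u,\hat y)=-u\mu/4$, which is unbounded below as $\hat u\to\infty$. Hence this model has no finite bias for $s_{1,0}$.
\end{rem}

\begin{rem}
Both models remain approximations of $\S$. By \eqref{accuracy}, their output is within $K'\mu+2\omega$ of an output of $\S$ whose initial state is within $\Delta$ of $\hat x$ and whose input is within $K\mu$ of $\hat u$. Here $\omega$ measures how far that output moves during one period. For $\alpha=\alpha^*(\nu,\rho)$, the constants $K,K'$ depend only on $\nu,\rho,m,a$; we do not claim that they are uniform in the indices. Suppose also that $\S$ is $\delta$-ISS, that $t_{k+1}-t_k\ge\tau_0$, and that $\beta_1(\e,\tau_0)+\beta_2((K+a)\mu)+\eta\le\e$. Then $\Ta(\S)$ tracks the solution $x$ of $\S$ under the true input: $\|x(t_k)-\xi(\hat x[k])\|\le\e$ holds for all $k$ if it holds for $k=0$. This follows by induction from \eqref{diss} and $\|x^+-\xi(\hat x[k+1])\|\le\eta$.
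\end{rem}

\begin{rem}\label{rem:tradeoff}
A system with indices $(\nu,\rho)$ also has every pair of indices $\nu'\le\nu$, $\rho'\le\rho$. Applying Theorem~\ref{thm:model}(ii) to that pair gives the bias $\alpha^*(\nu',\rho')$, which is again the least possible. The whole trade-off between lowered indices and bias is therefore determined. In particular, any $\nu'\le0$ gives zero bias.
\end{rem}

\begin{rem}
If $V(0)=0$, restrict $\Ta(\S)$ to any finite set of states containing $0$, and redirect to $0$ each transition that leaves this set. Since $\hat V(0)=0$, inequality \eqref{bias} survives for inputs of every size. Only the tracking accuracy is lost at an overflow.
\end{rem}

\section{Passivity of the Closed-loop System}\label{sec:feedback}

The plant cannot be redesigned, and using old measurements of it has a cost. We bound that cost under a gain condition of the kind used in \cite{Oishi10,Xu15,Xu20}.

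\begin{ass}\label{ass:gain}
There are $\gamma>0$ and a function $W\ge0$ such that, along solutions of the loop, $y_1$ is absolutely continuous on each interval $[\sigma(t),t]$ and, for all $T>0$,
\begin{equation*}
\int_0^T\|\dot y_1\|_2^2\,\ud t\le\gamma^2\int_0^T\|u_1\|_2^2\,\ud t+W(x_1(0)).
\end{equation*}
\end{ass}

The derivative is taken almost everywhere, so in the synchronous mode $y_1$ may jump at the updates. The assumption of \cite{Xu15} gives $W=0$, and the term $W$ is taken from \cite{Xu20}. For an arbitrary $\lambda>0$ put
\begin{equation}\label{plantind}
\begin{aligned}
\bar\nu_1&=\nu_1-\gamma\tau_1(1+\lambda|\rho_1|)-\gamma^2\tau_1^2|\rho_1|,\\
\bar\rho_1&=\rho_1-\gamma\tau_1|\rho_1|/\lambda,\\
\kappa&=\tau_1(1/2+\lambda|\rho_1|)/\gamma+\tau_1^2|\rho_1|.
\end{aligned}
\end{equation}
When $\tau_1=0$, we read these as $\bar\nu_1=\nu_1$, $\bar\rho_1=\rho_1$ and $\kappa W=0$. We can now state the main result.

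\begin{thm}\label{thm:loop}
Let $\S_i$ have passivity indices $(\nu_i,\rho_i)$ and storage function $V_i$, $i=1,2$. Let $\alpha=\alpha^*(\nu_2,\rho_2)$, or alternatively $\alpha=\alpha_0$. Implement $\S_2$, for $s_{\nu_2,\rho_2}$ and this $\alpha$, either by $\Ta(\S_2)$ or, if $t_k=k\tau$ and the hypotheses of Theorem~\ref{thm:model}(i) hold, by $\Tp(\S_2)$. Consider any mode of Section~\ref{sec:setup}, and if $\tau_1>0$ let Assumption~\ref{ass:gain} hold.

(i) Suppose that the matrices
\begin{equation}\label{lmi}
\begin{gathered}
\begin{bmatrix}\bar\nu_1-\nu_c&\bar\nu_1\\ \bar\nu_1&\bar\nu_1+\rho_2-\rho_c\end{bmatrix},\\
\begin{bmatrix}\nu_2-\nu_c&\nu_2\\ \nu_2&\nu_2+\bar\rho_1-\rho_c\end{bmatrix}
\end{gathered}
\end{equation}
are positive semidefinite. With $w=(w_1,w_2)$, $y=(\bar y_1,\hat y_2)$ and $V[k]=V_1(x_1(t_k))+\hat V_2(\hat x_2[k])$, we have for all $k$
\begin{multline}\label{main}
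V[k]-V[0]\le\kappa W(x_1(0))\\
+\int_0^{t_k}\big(w^Ty-\nu_c\|w\|_2^2-\rho_c\|y\|_2^2+\alpha\big)\,\ud t .
\end{multline}

(ii) Conversely, let $f_1(0,0)=0$, $h_1(0,0)=0$, $\nu_c>0$ and $\nu_c+\rho_c\ge0$. If the synchronous loop with any digital device satisfies \eqref{main} for some nonnegative storage function and some constant $\alpha\ge0$, then $\alpha\ge m\nu_c\mu^2/4$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

For $\nu_c<\min\{\bar\nu_1,\nu_2\}$, the condition on \eqref{lmi} takes the familiar form \cite{Zhu14}
\begin{equation*}
\rho_c\le\min\Big\{\rho_2-\frac{\nu_c\bar\nu_1}{\bar\nu_1-\nu_c},\ \bar\rho_1-\frac{\nu_c\nu_2}{\nu_2-\nu_c}\Big\}.
\end{equation*}

To compare with \cite[Theorem 3]{Xu15}, take the synchronous mode and $W=0$. The initial state is arbitrary, so the case $k=1$ of \eqref{main} is a one-step inequality of the same form as theirs, with the same $\bar\nu_1,\bar\rho_1$. The lowered controller indices of \cite{Xu15} are replaced by $\nu_2,\rho_2$ themselves. The bias $\alpha^*(\nu_2,\rho_2)$ is zero if $\nu_2\le0$ or $\rho_2<0$, and otherwise
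\begin{equation*}
\alpha^*(\nu_2,\rho_2)\le m(1+\nu_2+\rho_2)\mu^2/4 .
\end{equation*}
It does not depend on $\tau$, $\eta$ or $\e$. No gain condition is imposed on the controller. No H\"older condition is imposed on the storage functions, so quadratic ones are covered globally. With $\alpha=\alpha_0$, condition \eqref{bisimK} is exactly \eqref{bisim}, and the indices are still kept with a bias of order $\mu^2$.

The bias $\alpha^*(\nu_2,\rho_2)$ is exactly optimal for the controller. For the closed-loop inequality, part (ii) shows only that the order $\mu^2$ is optimal. In the event-triggered mode, \eqref{lmi} is the condition of the continuous design, with no loss on either side.

When $w=0$, inequality \eqref{sum} in the proof gives
\begin{multline}\label{zero}
\int_0^{t_k}\big((\bar\rho_1+\nu_2)\|\bar y_1\|_2^2+(\bar\nu_1+\rho_2)\|\hat y_2\|_2^2\big)\,\ud t\\
\le V[0]+\kappa W(x_1(0))+\alpha t_k .
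\end{multline}
If both coefficients are positive, the long-run mean square of $y$ is $O(\mu^2)$. If moreover $\alpha=0$, then in the synchronous mode $y_1(k\tau)\to0$, and $\hat y_2[k]=0$ for all large $k$.

\begin{rem}
In the event-triggered mode, updates cannot accumulate if \eqref{lmi} is satisfied with $\rho_c>0$ and $V_1,V_2$ are radially unbounded. Suppose that $t_k\to t_\infty<\infty$. The proof of \eqref{main} involves finitely many updates, and it applies at any $t<t_\infty$ after inserting an update there. The integrand is bounded above on $[0,t_\infty]$, so $x_1$ and $\hat x_2$ are bounded. Thus only finitely many pairs of a symbolic state and a label occur, $u_1$ and $\dot x_1$ are bounded, and $u_2$ has a limit at $t_\infty$. But $u_2$ moves by at least $(a-1/2)\mu$ between consecutive updates less than $\tau$ apart, a contradiction.
\end{rem}

\begin{rem}
Timing errors have a proportional cost. Suppose that $\Ta(\S_2)$ uses a value $T\in[0,\tau]$ in \eqref{xplus} when the true holding time is $T'$, with $|T-T'|\le\vartheta T'$, and that $u_2$ is constant between updates. Then $\hat V_2$ grows by at most $T(s+\alpha)\le T'(s+\vartheta|s|+(1+\vartheta)\alpha)$, where $s=s_{\nu_2,\rho_2}(u_2,\hat y_2)$. Theorem~\ref{thm:loop}(i) therefore holds with the bias $(1+\vartheta)\alpha$ and with $\nu_2,\rho_2$ lowered by $\vartheta(|\nu_2|+\frac12)$ and $\vartheta(|\rho_2|+\frac12)$.
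\end{rem}

\section{Example}\label{sec:example}

We revisit the cruise control loop of \cite{Xu15}. The plant is $\dot x_1=u_1-0.01x_1$, $y_1=x_1$, with indices $(0,0.01)$. It satisfies Assumption~\ref{ass:gain} with $\gamma=1$ and $W(x_1)=0.01x_1^2$. The controller is $\dot x_2=Ax_2+Bu_2$, $y_2=-[0.5\ \ 0.5]x_2+2u_2$, where
\begin{equation*}
A=\begin{bmatrix}-1&-1\\1&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\end{equation*}
and its indices are $(\nu_2,\rho_2)=(0.31,0.42)$. We keep the synchronous mode and the values $\tau=0.3$, $\mu=\eta=0.1$, $\e=0.9$ of \cite{Xu15}.

Here the selection in Lemma~\ref{lem:select} can be written down. We have $s(u,y)=pu^2-\rho_2(y-cu)^2$ with $c=25/21$ and $p=\frac1{4\rho_2}-\nu_2>0.285$. Set
\begin{equation*}
v=\operatorname{sign}(\hat u)\max\{|\hat u|-3\mu/2,\,0\},
\end{equation*}
let $y_*$ be the point of $\psi(v,[0,\tau])$ closest to $cv$, and put
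\begin{equation*}
\hat y=\begin{cases}\rd{y_*-3\mu\operatorname{sign}(y_*-cv)},&|y_*-cv|\ge3\mu,\\ \rd{c\hat u},&\text{otherwise.}\end{cases}
\end{equation*}
For $u\in C(\hat u)$ we have $|v|\le|u|$ and $|v-u|\le2\mu$. In the first case $|\hat y-cu|\le|y_*-cv|$, because $\frac12+2c<3$, and so $s(u,\hat y)\ge s(v,y_*)$. In the second case we use $s(v,y_*)\le pv^2$ and distinguish three possibilities.
\begin{itemize}
\item If $|\hat u|\ge2\mu$, then $p(u^2-v^2)\ge2p\mu^2>0.57\mu^2$, while $\rho_2(\hat y-cu)^2\le\rho_2(1+c)^2\mu^2/4<0.51\mu^2$.
\item If $|\hat u|=\mu$, then $v=0$ and $\hat y=\hat u$, and the concave function $s(\cdot,\hat y)$ is positive at both ends of the cell.
\item If $\hat u=0$, then $v=\hat y=0$ and $s(u,0)=-\nu_2u^2$.
\end{itemize}
So \eqref{dominate} holds with $\alpha=\nu_2\mu^2/4=7.75\times10^{-4}$, and $\|v-\hat u\|\le0.15$.

The proof of \eqref{bias} uses \eqref{bisimK} only to obtain $\|x^+-\hat x[k+1]\|\le\e$, which we check directly. The induced $\ell_\infty$ norm of $e^{A\tau}$ is below $0.901$, and $\|\int_0^\tau e^{At}B\,\ud t\|<0.223$. The distance is therefore at most $0.901\cdot0.9+0.223\cdot0.15+0.05<0.9$. The transitions of \cite{Xu15} can thus be kept as they are, and by Theorem~\ref{thm:lower} the bias is the least possible.

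\begin{table}[!hbt]
\centering
\caption{Guarantees for the cruise control loop}\label{tab}
\begin{tabular}{l|c|c}
 & From \cite{Xu15} & Redesigned output\\ \hline
Input index of controller & $0.0106$ & $0.31$\\
Output index of controller & $0.3161$ & $0.42$\\
Bias per unit time & $>2.04$ & $7.75\times10^{-4}$\\
Long-run RMS bound on $\bar y_1$ & $>10$ & $<0.05$
\end{tabular}
\end{table}

With $\lambda=1$, \eqref{plantind} gives $\bar\nu_1=-0.3039$ and $\bar\rho_1=0.007$. Table~\ref{tab} compares our guarantees with those that follow from the values reported in \cite{Xu15}; its last row uses \eqref{zero}. The same case analysis, together with $|v|\le|u|$, shows that \eqref{dominate} holds for $s_{0,\rho_2}$ with $\alpha=0$. By \eqref{zero}, the control is then eventually zero and $x_1(t)\to0$ from every initial state. The conclusion in \cite{Xu15} was ultimate boundedness.

\section{Conclusions}\label{sec:conclusions}

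A symbolic implementation can keep the passivity indices of the continuous controller, at a bias that the input and output quantization force on every device. For a $\delta$-ISS controller satisfying \eqref{bisimK}, only the output map has to change. If the transitions are changed as well, neither incremental stability nor periodic updates are needed, and the sensor may run on its own clock.

Some questions remain. The general output map comes from a fixed-point theorem, applied once for each state and label, and we have not studied the cost of computing it. We have also not found the best accuracy constants $K,K'$, or the exact least bias for prescribed closed-loop indices.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

(i) Suppose that $\alpha<\alpha'<\alpha^*$. As $\alpha'$ is not admissible, there is a label $\hat u$ such that every grid point $\hat y$ has some $u\in C(\hat u)$ with $s(u,\hat y)<-\alpha'$. By continuity, $u$ can be taken in the interior of the cell. Run the device with the constant label $\hat u$, and on $[t_k,t_{k+1})$ let the input be such a point for $\hat y[k]$. This input is consistent, and
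\begin{equation*}
\int_0^{t_k}\big(s(u,\hat y)+\alpha\big)\,\ud t\le(\alpha-\alpha')t_k\to-\infty .
\end{equation*}
But \eqref{bias} bounds these integrals below by $-\hat V(\hat x[0])$.

(ii) The supply rate is a sum over coordinates, and the cells are products. Hence $\alpha$ is admissible in dimension $m$ if and only if $\alpha/m$ is admissible in dimension one; for necessity, use labels with equal entries. We may thus take $m=1$ and, by scaling, $\mu=1$. Write $c\in\Z$ for the label, where $c\ge0$ by symmetry.

If $\nu\le0$, then $\hat y=0$ makes $s_{\nu,\rho}\ge0$ on the cell. If $\rho<0$, a large $\hat y$ does so. In both cases $0$ is admissible.

Let $\nu>0$ and $\rho\ge0$. By concavity in $u$,
\begin{gather*}
\min_{|u-c|\le a}s_{\nu,\rho}(u,y)=g(y)-\nu a^2,\\
g(y)=cy-\nu c^2-\rho y^2-a|y-2\nu c|.
\end{gather*}
For $c=0$ we have $g\le0$, which gives the lower bound.

Now assume $4\nu\rho\le1$. For \eqref{upper} we need an integer $y$ with $g(y)\ge-a/2-\rho/4$. If $2\nu c\ge1/2$, choose an integer $y\ge1$ for which $e=y-2\nu c$ satisfies $|e|\le1/2$. Then $y\ge\nu c$, and
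\begin{equation*}
g(y)=(1-4\nu\rho)\,c\,(y-\nu c)-\rho e^2-a|e|\ge-\rho/4-a/2 .
\end{equation*}
If $2\nu c<1/2$, then $\nu c^2\le c/4$. For $c\le\rho$ this gives $g(0)=-\nu c^2-2a\nu c\ge-\rho/4-a/2$. For $c>\rho$ it gives
\begin{equation*}
\frac{g(0)+g(1)}2=\frac c2-\nu c^2-\frac\rho2-\frac a2\ge-\frac\rho4-\frac a2 .
\end{equation*}

Finally, if $\rho>0$ or $c<a$, then $g(y)\to-\infty$ as $|y|\to\infty$, so $g$ has a maximizer on $\Z$. This point serves for every admissible $\alpha$, and hence for their infimum. If $\rho=0$ and $c\ge a$, any integer $y\ge\nu(c+a)$ makes the supply nonnegative on the cell. Thus a finite $\alpha^*(\nu,\rho)$ is admissible. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

If $M=0$, take $v=\hat u$ and $\hat y=\rd{\psi(v,0)}$. Otherwise, rescale the signals and the supply rate so that $\mu=1$ and $\|M\|_2=1$. Subscripts $u$ and $y$ denote the two halves of a vector in $\R^{2m}$.

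\textbf{A gradient step.} Fix $b\in\R^m$ and $r\ge a$ with $\|b-\hat u\|\le r-a$; they are specified later. Then $\|u-b\|\le r$ on $C(\hat u)$, and rounding errors are also at most $r$. For $y\in\R^m$ let $G(y)=M(b,y)$. Let $d(y)$ be obtained by clipping each entry of $G(y)$ to $[-2r,2r]$, and put
\begin{equation*}
\varphi(y)=b-d_u(y).
\end{equation*}
The map $\varphi$ is continuous, with values in the cube $\mathcal B=\{v:\|v-b\|\le2r\}$.

Fix $y$, write $d=d(y)$, and let $e\in\R^{2m}$ with $\|e\|\le r$. For every $z\in\R^m$, expanding the quadratic form gives
\begin{align}
F(z)&:=s(b+e_u,z+d_y+e_y)-s(b-d_u,z)\nonumber\\
&\phantom{:}=2G(z)^T(d+e)+s(e_u,d_y+e_y)-s(d_u,0).\label{F}
\end{align}
The last two terms together are at least $-(1+9+4)mr^2$. At $z=y$, each of the $2m$ entries satisfies
\begin{equation*}
G_i(d_i+e_i)\ge|G_i|\big(\min\{|G_i|,2r\}-r\big)\ge-r^2/4,
\end{equation*}
and the middle expression equals $r|G_i|$ if $|G_i|\ge2r$. Therefore
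\begin{align}
F(y)&\ge-15mr^2&&\text{always},\label{F1}\\
F(y)&\ge0&&\text{if }\|G(y)\|\ge8mr.\label{F2}
\end{align}

\textbf{The case in which $Q$ has a positive eigenvalue.} Let $Q\zeta=q\zeta$ with $\|\zeta\|_2=1$ and $q\in(0,1]$. Take $b=\hat u$ and $r=a$. By Brouwer's theorem, some $v\in\mathcal B$ satisfies $v=\varphi(\psi(v,0))$. Put $y=\psi(v,0)$ and $d=d(y)$, and let $y_*$ maximize $s(v,\cdot)$ on $\psi(v,[0,\tau])$. Set $\ell=\omega+20mr/q$. For one of the two signs, $z=y_*\pm\ell\zeta$ satisfies
\begin{equation*}
s(v,z)\ge s(v,y_*)+q\ell^2 .
\end{equation*}
Let $\hat y=\rd{z+d_y}$, and for $u\in C(\hat u)$ take $e=(u-b,\ \hat y-z-d_y)$. We have $\|z-y\|_2\le\sqrt m(\omega+\ell)$ and $\|d+e\|_2\le3r\sqrt{2m}$. By \eqref{F}, \eqref{F1} and $\omega\le\ell$,
\begin{align*}
s(u,\hat y)-s(v,z)=F(z)&\ge F(y)-9mr(\omega+\ell)\\
&\ge-15mr^2-18mr\ell .
\end{align*}
Since $q\ell^2\ge20mr\ell$ and $2mr\ell\ge40mr^2$, it follows that $s(u,\hat y)\ge s(v,y_*)$. So \eqref{dominate} holds even with $\alpha=0$. Moreover $\|v-\hat u\|\le2a$ and $\|\hat y-\psi(v,t)\|\le\omega+\ell+3r$, which gives \eqref{accuracy}. This settles both (B1) and (B2) in this case.

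\textbf{A fixed point when $Q\preceq0$.} Let $Y(v)$ be the convex hull of $\psi(v,[0,\tau])$, and let $\mathcal Y$ be the convex hull of $\psi(\mathcal B\times[0,\tau])$. These sets are compact, and $Y(v)$ depends continuously on $v$ in the Hausdorff metric. Since $s(v,\cdot)$ is concave, the correspondence
\begin{equation*}
(v,y)\mapsto\{\varphi(y)\}\times\operatorname*{arg\,max}_{z\in Y(v)}s(v,z)
\end{equation*}
from $\mathcal B\times\mathcal Y$ to itself has nonempty convex values. Its graph is closed by the continuity of $\varphi$, $s$ and $Y$. By Kakutani's theorem \cite{Kakutani41}, such a correspondence on a nonempty compact convex subset of a Euclidean space has a fixed point $(v,y)$. Thus $v=\varphi(y)$ and, for all $t\in[0,\tau]$,
\begin{equation}\label{fix}
s(v,\psi(v,t))\le s(v,y),\qquad\|y-\psi(v,t)\|\le\omega .
\end{equation}
Put $d=d(y)$ and consider the candidate $\hat y=\rd{y+d_y}$. For $u\in C(\hat u)$ and $e=(u-b,\ \hat y-y-d_y)$, it satisfies
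\begin{equation}\label{cand}
s(u,\hat y)-s(v,y)=F(y),\qquad\|\hat y-y\|\le3r .
\end{equation}
With $b=\hat u$ and $r=a$, relations \eqref{F1}, \eqref{fix} and \eqref{cand} prove the lemma under (B2).

\textbf{The choice (B1) when $Q\preceq0$.} Choose $c_0$ such that $\operatorname{dist}(z,\ker M)\le c_0\|Mz\|$ for all $z\in\R^{2m}$. Let $N$ be the projection of $\ker M$ on the $u$ coordinates.

If $\operatorname{dist}(\hat u,N)\ge8mac_0$, take $b=\hat u$ and $r=a$. Then $\|G(y)\|\ge8mr$ for every $y$, and \eqref{F2}, \eqref{fix} and \eqref{cand} finish the proof.

Otherwise take $b\in N$ with $\|b-\hat u\|<8mac_0$, and $r=a+8mac_0$. The fixed point then satisfies $\|v-\hat u\|\le3r$. If $\|G(y)\|\ge8mr$, we finish as before. It remains to treat $\|G(y)\|<8mr$.

Choose $y_b$ with $(b,y_b)\in\ker M$, so that $s(u,z)=s(u-b,z-y_b)$ for all $u,z$. In particular $s(b,y)=(y-y_b)^TQ(y-y_b)\le0$. Since $G_i(y)d_i\ge d_i^2$ for every $i$,
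\begin{equation*}
s(v,y)=s(b,y)-2G_u(y)^Td_u+s(d_u,0)\le-\|d_u\|_2^2\le0 .
\end{equation*}
We now discard the candidate, and let $\hat y$ be a grid point of least norm among those that Definition~\ref{dfn:adm} provides for $\hat u$ and $\alpha$. Then $s(u,\hat y)+\alpha\ge0\ge s(v,y)$ on $C(\hat u)$, and \eqref{fix} gives \eqref{dominate}.

For \eqref{accuracy} it suffices to bound $\|\hat y-y\|$ in terms of $M$, $a$ and $\alpha$. This is where regularity is used.
\begin{itemize}
\item If $M$ is nonsingular, then $b=0$ and $\|y\|\le8mrc_0$. The label lies in the finite set $\|\hat u\|<8mac_0$, so $\hat y$ is bounded as well.
\item If $Q$ is nonsingular, then $Q\preceq-qI$ for some $q>0$. The identity $G_y(y)=Q(y-y_b)$ bounds $y-y_b$. Moreover,
\begin{align*}
-\alpha&\le s(\hat u,\hat y)=s(\hat u-b,\hat y-y_b)\\
&\le mr^2+2\sqrt m\,r\|\hat y-y_b\|_2-q\|\hat y-y_b\|_2^2,
\end{align*}
which bounds $\hat y-y_b$. \hfill$\Box$
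\end{itemize}

\section{Proof of Theorem~\ref{thm:model}}\label{app:model}

Consider one step of either model. Write $v=v(\hat x[k],\hat u[k])$, and define $\psi$ and $x^+$ by \eqref{psi} and \eqref{xplus}. Dissipativity of $\S$, followed by \eqref{dominate}, gives for every consistent input
\begin{align*}
V(x^+)-\hat V(\hat x[k])&\le\int_0^{t_{k+1}-t_k}s(v,\psi(v,t))\,\ud t\\
&\le\int_{t_k}^{t_{k+1}}\big(s(u(t),\hat y[k])+\alpha\big)\,\ud t .
\end{align*}
If $\|x^+-\hat x[k+1]\|\le\Delta$, then $\hat V(\hat x[k+1])\le V(x^+)$ by \eqref{Vhat}, and \eqref{bias} follows.

For $\Ta(\S)$ this distance bound holds by definition. For $\Tp(\S)$, we have $\|\xi(\hat x[k])-\hat x[k]\|\le\e$ and $\|v-\hat u[k]\|\le K\mu$. So \eqref{diss}, \eqref{trans} and \eqref{bisimK} yield
\begin{equation*}
\|x^+-\hat x[k+1]\|\le\beta_1(\e,\tau)+\beta_2(K\mu)+\eta/2\le\e=\Delta .
\end{equation*}
Since $K\ge1$, \eqref{bisimK} implies \eqref{bisim}. The transitions are those of $T_{\tau\mu\eta}(\S)$, so bisimilarity is retained.

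Finally, let $s=s_{\nu,\rho}$. As $\S$ has these indices, $4\nu\rho\le1$ whenever $\nu>0$ and $\rho\ge0$. By Theorem~\ref{thm:lower}(ii), $\alpha^*(\nu,\rho)$ is finite and admissible, so it satisfies (B1). Its optimality is Theorem~\ref{thm:lower}(i). \hfill$\Box$

\section{Proof of Theorem~\ref{thm:loop}}\label{app:loop}

(i) All integrals without limits are over $[0,t_k]$.

\textbf{The plant.} We claim that
\begin{equation}\label{plant}
V_1(x_1(t_k))-V_1(x_1(0))\le\kappa W_0+\int s_{\bar\nu_1,\bar\rho_1}(u_1,\bar y_1),
\end{equation}
where $W_0=W(x_1(0))$. For $\tau_1=0$ this is the dissipativity of $\S_1$. For $\tau_1>0$ we adapt the estimate of \cite{Oishi10,Xu15} to arbitrary measurement times. Put $e=y_1-\bar y_1$ and $g=\gamma\tau_1$. By the Cauchy--Schwarz inequality, $\|e(t)\|_2^2\le\tau_1\int_{\sigma(t)}^t\|\dot y_1\|_2^2$. Fubini's theorem and Assumption~\ref{ass:gain} then give
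\begin{equation}\label{err}
\int\|e\|_2^2\le\tau_1^2\int\|\dot y_1\|_2^2\le g^2\int\|u_1\|_2^2+\tau_1^2W_0 .
\end{equation}
By Young's inequality,
\begin{align*}
&s_{\nu_1,\rho_1}(u_1,y_1)-s_{\nu_1,\rho_1}(u_1,\bar y_1)\\
&\quad=u_1^Te-2\rho_1\bar y_1^Te-\rho_1\|e\|_2^2\\
&\quad\le\frac g2\|u_1\|_2^2+\frac{g|\rho_1|}{\lambda}\|\bar y_1\|_2^2+c_1\|e\|_2^2,
\end{align*}
where $c_1=(1/2+\lambda|\rho_1|)/g+|\rho_1|$. Integrate and use \eqref{err}. Since $g/2+c_1g^2=\nu_1-\bar\nu_1$ and $c_1\tau_1^2=\kappa$, we obtain \eqref{plant}.

\textbf{The interconnection.} The input $u_2$ is consistent, so Theorem~\ref{thm:model} applies to each step of the controller. Sum over the steps and add \eqref{plant}. By \eqref{loop}, $u_1^T\bar y_1+u_2^T\hat y_2=w^Ty$, and hence
\begin{align}
V[k]-V[0]\le\kappa W_0&+\int\big(w^Ty+\alpha\big)\nonumber\\
&-\int\big(\bar\nu_1\|w_1-\hat y_2\|_2^2+\rho_2\|\hat y_2\|_2^2\big)\nonumber\\
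&-\int\big(\nu_2\|w_2+\bar y_1\|_2^2+\bar\rho_1\|\bar y_1\|_2^2\big).\label{sum}
\end{align}
Apply the two matrices in \eqref{lmi}, coordinate by coordinate, to $(w_1,-\hat y_2)$ and $(w_2,\bar y_1)$ respectively. This shows that the last two integrands are at least $\nu_c\|w_1\|_2^2+\rho_c\|\hat y_2\|_2^2$ and $\nu_c\|w_2\|_2^2+\rho_c\|\bar y_1\|_2^2$, which proves \eqref{main}.

(ii) Take a run of the device with a constant label, and let $w_2$ be constant between updates with values in the interior of its cell. Choose $x_1(0)=0$ and $w_1=\hat y_2$. Then $u_1=0$, $y_1=0$ and $u_2=w_2$, so we have a solution of the loop. The integrand in \eqref{main} becomes
\begin{equation*}
s_{\nu_c,\,\nu_c+\rho_c}(u_2,\hat y_2)+\alpha,
\end{equation*}
and \eqref{main} bounds its integral below, uniformly in $k$. The proof of Theorem~\ref{thm:lower}(i) uses only such a bound for such inputs. Therefore $\alpha\ge\alpha^*(\nu_c,\nu_c+\rho_c)$, which is at least $m\nu_c\mu^2/4$ by Theorem~\ref{thm:lower}(ii) with $a=1/2$. \hfill$\Box$

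\end{document}
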